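# Convex Lipschitz Multiobjective Optimization by One Subproblem of Dimension-Free Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider multiobjective problems with $k$ convex, Lipschitz continuous cost functions on a bounded, closed and convex subset of a Hilbert space. The error of a set of solutions is its largest loss over all extended Euclidean reference point problems, relative to the scale given by the Lipschitz constants and the radius of the admissible set. We prove that a single subproblem, consisting of $O(\varepsilon^{-4})$ randomly drawn cost functions and a quadratic control cost, has with high probability a Pareto set of error at most $\varepsilon$ for the full problem. The hierarchical reference point method for this subproblem can be stopped at level $O(\varepsilon^{-2})$, and $\exp(O(\varepsilon^{-2}))$ of its solutions suffice. None of these bounds depends on $k$ or on the dimension, and all three orders are optimal in the worst case. We also obtain optimal orders for componentwise accuracy outside a small fraction of the cost functions, and for equidistant coverings of the part of the Pareto front with bounded trade-offs.

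*Keywords:* Convex multiobjective optimization, objective reduction, Euclidean reference point method, hierarchical algorithm, dimension-free bounds.

## 1. Introduction

Multiobjective problems have very many cost functions when each scenario, user or measurement location contributes its own. Scalarization methods then meet a basic obstacle: a grid of weights or reference points grows exponentially with the number $k$ of cost functions.

Hierarchical methods approach such problems through their *subproblems*, in which some cost functions are omitted [MGGS09, GPD19]. For convex problems in a Hilbert space, Banholzer and Volkwein [BV19] proved that the solutions of the subproblems determine which Euclidean reference points are needed. Their algorithm yields the complete Pareto front. It passes through all $2^k-1$ nonempty families of cost functions, however, and they point out that generating the reference points becomes expensive as $k$ grows.

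We ask how much of this hierarchy is needed for a given accuracy. Let the cost functions be convex with Lipschitz constants $L_i$, let the admissible set be closed and convex with radius $R$, and put $\Lambda=(\sum_iL_i^2)^{1/2}$. We require every extended Euclidean reference point problem to be solved up to $\varepsilon\Lambda R$. Equivalently, every admissible point has to be dominated up to an error vector of this Euclidean length. The answer then depends on $\varepsilon$ alone.

(i) One subproblem with $O(\varepsilon^{-4})$ cost functions and a quadratic control cost suffices, and it can be drawn at random (Theorem 4.5). If one of the given cost functions is strongly convex, it can replace the control cost, with $R$ chosen as in Remark 4.1.

(ii) Only the first $O(\varepsilon^{-2})$ levels of the hierarchy of this subproblem are needed (Algorithm 1).

(iii) There is an approximation by at most $\exp(3\varepsilon^{-2})$ Pareto optimal points (Theorem 3.2).

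The three exponents are sharp. The control cost cannot simply be omitted from (i), and (iii) fails without convexity.

Objective reduction has been studied with the aim of preserving the efficient set or the dominance relation of a given instance [GL77, BZ09]. In $\mathbb R^n$, Helly's theorem reduces weak Pareto optimality to the collection of all subproblems with at most $n+1$ cost functions [EN02]. The closest dimension-free results are the no-dimension Helly theorems [ABMT20, Iva26]. In a Hilbert space they reduce the approximate attainability of *one* objective vector to $O(\varepsilon^{-2})$ constraints, which depend on that vector. In (i) the same cost functions serve all objective vectors.

The general cardinality bounds for approximate Pareto sets and portfolios in [PY00, GMS25], and for convex objective spaces in [CLM+26], are exponential in $k$. They give multiplicative guarantees for every cost function, which we do not claim. For linear cost functions, (iii) is, up to the constant, a case of Sudakov's inequality (see [Tal05]). That argument does not extend to convex functions, for which covering numbers are unbounded and uniform laws of large numbers fail in high dimension [SSSS10, Fel16]. We show that a *one-sided* covering nevertheless exists, and that it is enough to control random subproblems. To our knowledge, (i) and the nonlinear case of (iii) are new.

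Several ingredients are borrowed. The potential arguments go back to the perceptron [Nov62] and also underlie [ABMT20]. Zhang [Zha02] used such arguments to cover linear function classes, with bounds that depend on the number of coordinates. Lemma 4.4 is a standard online-to-batch estimate in the spirit of [Lit89]. Our nonlinear examples adapt constructions from [SSSS10, Fel16].

Section 2 introduces the setting, and Section 3 proves the one-sided covering theorem. Section 4 contains the algorithm and the main result, and Section 5 the lower bounds. Equidistant coverings are treated in Section 6, and Section 7 gives an outlook. Two proofs are deferred to the appendix.

## 2. Multiobjective Optimization

Let $U$ be a real Hilbert space, $U_{ad}\subset U$ and $J=(J_1,\dots,J_k):U_{ad}\to\mathbb R^k$. We study

$$\min_{u\in U_{ad}}J(u).\tag{MOP}$$

**1 Assumption.** *The set $U_{ad}$ is closed and convex, and there are $u_0\in U_{ad}$ and $R>0$ with $\|u-u_0\|\le R$ for all $u\in U_{ad}$. Each $J_i$ is convex and Lipschitz continuous with constant $L_i>0$. We put $\Lambda:=(\sum_iL_i^2)^{1/2}$.*

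Inequalities between vectors and the positive part $y_+$ are understood componentwise. A point $v\in U_{ad}$ is **Pareto optimal** if $u\in U_{ad}$ and $J(u)\le J(v)$ imply $J(u)=J(v)$.

The extended Euclidean reference point problem of [BV19] projects a reference point $z\in\mathbb R^k$ onto $J(U_{ad})+[0,\infty)^k$. It can be written as

$$\min_{u\in U_{ad}}\|(J(u)-z)_+\|_2.\tag{EERPP}$$

**2.1 Definition.** For $u,v\in U_{ad}$ and $\emptyset\ne S\subset U_{ad}$ let

$$\rho(v,u):=\frac{\|(J(v)-J(u))_+\|_2}{\Lambda R},\qquad \operatorname{err}(S):=\sup_{u\in U_{ad}}\inf_{v\in S}\rho(v,u).$$

The function $\rho$ satisfies the triangle inequality but is not symmetric. Its numerator is the distance used in the indicator IGD$^+$ [IMTN15]. If all $L_i$ equal $L$, then $\rho(v,u)$ is the root mean square of the amounts by which $v$ is worse than $u$, in units of $LR$.

**2.2 Lemma.** *Let Assumption 1 be satisfied. Then $\Lambda R\operatorname{err}(S)$ is the Euclidean Hausdorff distance between $J(S)+[0,\infty)^k$ and $J(U_{ad})+[0,\infty)^k$, and*

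$$\Lambda R\operatorname{err}(S)=\sup_{z\in\mathbb R^k}\Big(\inf_{v\in S}\|(J(v)-z)_+\|_2-\inf_{u\in U_{ad}}\|(J(u)-z)_+\|_2\Big).$$

*Proof.* The distance from $y$ to $J(v)+[0,\infty)^k$ is $\|(J(v)-y)_+\|_2$, which is nonincreasing in $y$. This gives the first claim. In the second, the choice $z=J(u)$ gives '$\le$'. The estimate
$$\|(J(v)-z)_+\|_2\le\|(J(v)-J(u))_+\|_2+\|(J(u)-z)_+\|_2$$
gives '$\ge$'. □

**2.3 Notation.** We use the normalized cost functions and weights

$$f_i:=\frac{J_i-J_i(u_0)}{L_iR},\qquad w_i:=\frac{L_i^2}{\Lambda^2}.$$

Thus $|f_i|\le1$, $\sum_iw_i=1$ and $\rho(v,u)^2=\sum_iw_i(f_i(v)-f_i(u))_+^2$. In the proofs of all upper bounds we translate and rescale so that $u_0=0$ and $R=1$. Each $f_i$ is then 1-Lipschitz.

**2.4 Lemma.** *Let Assumption 1 be satisfied and $v\in U_{ad}$.*

*(i) There are $g_i(v)\in U$ with $\|g_i(v)\|\le1/R$ and $f_i(v)-f_i(u)\le\langle g_i(v),v-u\rangle$ for all $u\in U_{ad}$.*

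*(ii) There is a Pareto optimal point $v'$ with $J(v')\le J(v)$.*

*Proof.* (i) Take a subgradient at $v$ of $u\mapsto\inf_{y\in U_{ad}}(f_i(y)+\|u-y\|/R)$. This function is a convex, $1/R$-Lipschitz extension of $f_i$ to $U$.

(ii) Minimize the continuous convex function $\sum_iJ_i$ on the bounded, closed and convex set $\{u\in U_{ad}\mid J(u)\le J(v)\}$. □

## 3. Small Approximations of the Pareto Front

By Lemma 2.4 (i), $\rho(v,u)$ is bounded by a seminorm of $u-v$. This seminorm changes with $v$, so a fixed net cannot be used. Instead we move $v$ towards $u$ in such a way that a large choice of directions is always paid for by a long step. Put $\gamma:=23/25$.

**3.1 Lemma.** *Let Assumption 1 be satisfied and $v\in U_{ad}$. There are sets $N_n(v)$, $n\in\mathbb N$, of at most $6^n$ unit vectors with the following property. If $u\in U_{ad}$ and $\rho(v,u)>\varepsilon>0$, then there are $n\in\mathbb N$ and $y\in N_n(v)$ with*

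$$\langle y,u-v\rangle\ge\gamma\varepsilon R\sqrt n.$$

*Proof.* The operator $A:=\sum_iw_i\langle g_i(v),\cdot\rangle g_i(v)$ is positive semidefinite, has finite rank $r$, and has trace at most one. Let $\lambda_1\ge\dots\ge\lambda_r>0$ be its nonzero eigenvalues, choose orthonormal eigenvectors, and set $\lambda_{r+1}:=0$. Let $E_n$ be the span of the first $n$ eigenvectors and $\Pi_n$ the orthogonal projection onto $E_n$.

For $n\le r$ let $N_n(v)$ be a maximal $2/5$-separated subset of the unit sphere of $E_n$. A volume comparison gives $|N_n(v)|\le6^n$. Every unit vector in $E_n$ has inner product at least $1-\frac12(\frac25)^2=\gamma$ with some element of $N_n(v)$. For $n>r$ put $N_n(v):=\emptyset$.

Let $x:=u-v$. Lemma 2.4 (i) and summation by parts give

$$\varepsilon^2<\rho(v,u)^2\le\langle Ax,x\rangle=\sum_{n=1}^r(\lambda_n-\lambda_{n+1})\|\Pi_nx\|^2.$$

Since $\sum_{n=1}^r(\lambda_n-\lambda_{n+1})\,n=\operatorname{tr}A\le1$, there is $n\le r$ with $\|\Pi_nx\|^2>n\varepsilon^2$. Choose $y\in N_n(v)$ with $\langle y,x\rangle=\langle y,\Pi_nx\rangle\ge\gamma\|\Pi_nx\|$. □

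**3.2 Theorem.** *Let Assumption 1 be satisfied and $\varepsilon\in(0,1]$. There is a set $S$ of Pareto optimal points with*

$$\operatorname{err}(S)\le\varepsilon\qquad\text{and}\qquad|S|\le\exp(3\varepsilon^{-2}).$$

*Proof.* Let $P_{ad}$ be the projection onto $U_{ad}$. We build a tree whose nodes carry a point of $U_{ad}$ and a height. The root carries $u_0$ and has height zero. A node carrying $v$ at height $t$ has, for every $n\in\mathbb N$ and $y\in N_n(v)$, a child at height $t+n$ carrying

$$v':=P_{ad}(v+\gamma\varepsilon\sqrt n\,y).$$

Let $S$ consist of the points at height at most $T:=\lfloor(\gamma\varepsilon)^{-2}\rfloor$. An integer $t\ge1$ can be written as an ordered sum of positive integers in $2^{t-1}$ ways. Hence there are at most $2^{t-1}6^t$ nodes at height $t$, and

$$|S|\le1+\frac12\sum_{t=1}^T12^t\le12^T\le\exp(3\varepsilon^{-2}),$$

because $\gamma^{-2}\ln12<2.94$.

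Fix $u\in U_{ad}$ and start at the root. As long as the current point satisfies $\rho(v,u)>\varepsilon$, pass to the child provided by Lemma 3.1. With $\tau:=\gamma\varepsilon\sqrt n$ we have

$$\|u-v'\|^2\le\|u-v\|^2-2\tau\langle y,u-v\rangle+\tau^2\le\|u-v\|^2-\tau^2.\tag{1}$$

A node visited at height $t$ therefore satisfies $0\le\|u-v\|^2\le1-\gamma^2\varepsilon^2t$, so that $t\le T$. Consequently the walk stops at a point $v\in S$ with $\rho(v,u)\le\varepsilon$.

Finally, replace each point of $S$ by a Pareto optimal point according to Lemma 2.4 (ii). This does not increase the error. □

## 4. Hierarchical Computation from a Single Subproblem

The construction in Section 3 uses all cost functions. We now show that a bounded number of them is enough, provided that the subproblem contains one strongly convex function.

**2 Assumption.** *The function $J_0:U_{ad}\to[0,1]$ is continuous, and $J_0-\|\cdot-u_0\|^2/R^2$ is convex.*

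**4.1 Remark.** The *quadratic control cost* $J_0(u)=\|u-u_0\|^2/R^2$ always satisfies Assumption 2.

If $J_1-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$, no additional function is needed. Let $u_0$ be the minimizer of $J_1$. Then
$$\tfrac\mu2\|u-u_0\|^2\le J_1(u)-J_1(u_0)\le L_1\|u-u_0\|,$$
so both assumptions hold with $R=2L_1/\mu$ and $J_0=f_1$.

For $I\subset\{1,\dots,k\}$ we denote by $\mathcal U^I_{opt}$ the Pareto set of the subproblem $(J_i)_{i\in I\cup\{0\}}$. Its error is always measured with all of $J_1,\dots,J_k$.

---

**Algorithm 1:** Truncated hierarchy on a random subproblem

**Data:** $q,m\in\mathbb N$ and the grid $\Gamma:=\{j/q\mid j=-q,\dots,q\}$.

1. Draw $i_1,\dots,i_m$ independently with $\mathbb P(i_l=i)=w_i$, and set $I:=\{i_1,\dots,i_m\}$.
2. For every $K\subset\{1,\dots,m\}$ with $|K|\le4q^2$ and every $z\in\Gamma^K$, compute the minimizer over $U_{ad}$ of
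$$\Phi_{K,z}(u):=\Big(J_0(u)+\frac12\Big)^2+\sum_{l\in K}\big(f_{i_l}(u)-z_l\big)_+^2.$$
3. Return the set $V$ of these minimizers.

---

Step 2 solves (EERPP) for the cost functions $J_0,(f_{i_l})_{l\in K}$ and the reference point $(-\frac12,z)$. As on the shifted coordinate planes of [BV19], one component of the reference point is fixed below the ideal value and the others run through a grid. There are at most $(1+m(2q+1))^{4q^2}$ scalar problems, and they can be solved in parallel. The cost functions outside $I\cup\{0\}$ are never evaluated.

**4.2 Lemma.** *Let Assumptions 1 and 2 be satisfied, and let $K\subset\{1,\dots,m\}$ and $z\in\Gamma^K$ be arbitrary. Then $\Phi_{K,z}$ has a unique minimizer $v$. It belongs to $\mathcal U_{opt}^I$ and satisfies*

$$\Phi_{K,z}(u)\ge\Phi_{K,z}(v)+\|u-v\|^2/R^2\qquad\text{for all }u\in U_{ad}.\tag{2}$$

*Proof.* We have $(J_0+\frac12)^2=J_0^2+J_0+\frac14$, and squares of nonnegative convex functions are convex. So $\Phi:=\Phi_{K,z}$ is continuous and $\Phi-\|\cdot\|^2$ is convex. In particular, a minimizer $v$ exists. For $t\in(0,1)$,

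$$\Phi(v)\le\Phi((1-t)v+tu)\le(1-t)\Phi(v)+t\Phi(u)-t(1-t)\|u-v\|^2.$$

Subtracting $\Phi(v)$, dividing by $t$ and letting $t\to0$ gives (2), and hence uniqueness. If $J_i(u)\le J_i(v)$ for all $i\in I\cup\{0\}$, then $\Phi(u)\le\Phi(v)$ and thus $u=v$. Therefore $v\in\mathcal U_{opt}^I$. □

The same argument shows that $v$ is Pareto optimal for $(J_0,J_1,\dots,J_k)$. Next we attach to each admissible point a chain of subproblems in the hierarchy.

**4.3 Lemma.** *Let Assumptions 1 and 2 be satisfied and $\bar u\in U_{ad}$. Let $b_i$ be the smallest element of $\Gamma$ with $b_i\ge f_i(\bar u)$. There are $v_0,\dots,v_m\in V$, where $v_t$ depends on the sample only through $i_1,\dots,i_t$, such that the numbers $\xi_t:=(f_{i_t}(v_{t-1})-b_{i_t})_+$ satisfy*

$$\sum_{t:\ \xi_t>1/q}\xi_t^2\le4.\tag{3}$$

*Proof.* Let $K_0:=\emptyset$. Given $K_t$, let $\Phi_t:=\Phi_{K_t,z}$ with $z_l:=b_{i_l}$, and let $v_t$ be its minimizer. Put $K_t:=K_{t-1}\cup\{t\}$ if $\xi_t>1/q$, and $K_t:=K_{t-1}$ otherwise.

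Suppose that $t$ is added, and put $r:=\|v_t-v_{t-1}\|$. By (2) and the Lipschitz continuity of $f_{i_t}$,

$$\Phi_t(v_t)\ge\Phi_{t-1}(v_{t-1})+r^2+(\xi_t-r)_+^2\ge\Phi_{t-1}(v_{t-1})+\tfrac12\xi_t^2.$$

In all other steps the minimal value is unchanged. Moreover, $\Phi_0(v_0)\ge\frac14$ and
$$\Phi_m(v_m)\le\Phi_m(\bar u)=\big(J_0(\bar u)+\tfrac12\big)^2\le\tfrac94.$$
Summation gives (3). It follows that $|K_m|\le4q^2$, so all $v_t$ belong to $V$. □

**4.4 Lemma.** *Let $X_1,\dots,X_m\in[0,1]$ be random variables adapted to a filtration $(\mathcal F_t)$, with $\sum_tX_t\le\beta$. Put $Y_t:=\mathbb E[X_t\mid\mathcal F_{t-1}]$. Then for every $a>0$,*

$$\mathbb P(Y_t\ge a\text{ for all }t)\le\exp(\beta-am/2).$$

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E[e^{-X_t}\mid\mathcal F_{t-1}]\le e^{-Y_t/2}$. Iterating gives $\mathbb E\exp(\sum_t(Y_t/2-X_t))\le1$. On the event in question the exponent is at least $am/2-\beta$, and Markov's inequality applies. □

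These lemmas handle one point $\bar u$ with an exponentially small probability of failure. By Theorem 3.2, only a bounded number of points has to be handled. This yields the main result.

**4.5 Theorem.** *Let Assumptions 1 and 2 be satisfied and $\varepsilon,\delta\in(0,1)$. Run Algorithm 1 with*

$$q=\lceil4/\varepsilon\rceil,\qquad m\ge11q^4+3q^2\ln(1/\delta).$$

*With probability at least $1-\delta$,*

$$\operatorname{err}(\mathcal U^I_{opt})\le\operatorname{err}(V)\le\varepsilon,$$

*and $V$ has a subset of at most $\exp(3q^2)$ points whose error is at most $\varepsilon$.*

*Proof.* By Theorem 3.2 there is a set $S$, independent of the sample, with $\operatorname{err}(S)\le1/q$ and $|S|\le\exp(3q^2)$. Fix $\bar u\in S$ and use the notation of Lemma 4.3. Let $\mathcal F_t$ be generated by $i_1,\dots,i_t$, and put

$$X_t:=\tfrac14\,\xi_t^2\,\mathbf 1\{\xi_t>1/q\}.$$

By (3) we have $\sum_tX_t\le1$. Since $i_t$ is independent of $\mathcal F_{t-1}$,

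$$Y_t\ge\frac14\Big(\sum_iw_i\big(f_i(v_{t-1})-b_i\big)_+^2-\frac1{q^2}\Big).$$

Apply Lemma 4.4 with $\beta=1$ and $a=3/(4q^2)$. Outside an event of probability at most $\exp(1-3m/(8q^2))$, there is $t$ with

$$\sum_iw_i\big(f_i(v_{t-1})-b_i\big)_+^2\le\frac4{q^2}.$$

Since $b_i\le f_i(\bar u)+1/q$, this implies $\rho(v_{t-1},\bar u)\le3/q$.

The probability that this fails for some $\bar u\in S$ is at most

$$\exp\Big(3q^2+1-\frac{3m}{8q^2}\Big)\le\delta.$$

Otherwise, select one such point of $V$ for each $\bar u\in S$. By the triangle inequality the selected set has error at most $3/q+1/q\le\varepsilon$. Finally, $V\subset\mathcal U^I_{opt}$ by Lemma 4.2. □

**4.6 Corollary.** *Let Assumptions 1 and 2 be satisfied and $\varepsilon\in(0,1)$. There is $I\subset\{1,\dots,k\}$ with $|I|\le12\lceil4/\varepsilon\rceil^4$ and $\operatorname{err}(\mathcal U^I_{opt})\le\varepsilon$.*

*Proof.* Take $m=12q^4$ and $\delta=\exp(-q^2/3)$ in Theorem 4.5. □

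With these parameters, Algorithm 1 solves $\exp(O(\varepsilon^{-2}\ln(2/\varepsilon)))$ scalar problems, each with $O(\varepsilon^{-2})$ cost functions.

A small Euclidean error permits large errors in a few cost functions. The next theorem controls how many. If the Lipschitz constants are equal, the sum in (4) is simply the fraction of exceptional cost functions.

**4.7 Theorem.** *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 be satisfied and $\varepsilon,\theta,\delta\in(0,1)$. Run Algorithm 1 with*

$$q=\lceil4/\varepsilon\rceil,\qquad m\ge\frac C\theta\Big(\frac{\ln(2/\theta)}{\varepsilon^2}+\ln\frac1\delta\Big).$$

*With probability at least $1-\delta$, for every $u\in U_{ad}$ there is $v\in V\subset\mathcal U^I_{opt}$ with*

$$\sum_{i:\ J_i(v)>J_i(u)+\varepsilon L_iR}w_i\le\theta.\tag{4}$$

The proof is given in the appendix.

## 5. Optimality of the Bounds

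In this section $u_0=0$, and $J_0$ is the quadratic control cost. We need a standard packing estimate.

**5.1 Lemma.** *For every $d\in\mathbb N$ there is a set $\mathcal A_d\subset\{\pm d^{-1/2}\}^d$ with $|\mathcal A_d|\ge e^{d/8}$ and $\langle a,a'\rangle\le\frac12$ for all distinct $a,a'\in\mathcal A_d$. In particular, distinct elements differ in at least $d/4$ coordinates.*

*Proof.* By Hoeffding's inequality, a given $a$ has inner product greater than $\frac12$ with at most a fraction $e^{-d/8}$ of all sign vectors. Select the vectors greedily. □

The exponent four in Theorem 4.5 comes from a union bound, but it cannot be lowered, even by a different algorithm.

**5.2 Theorem.** *Let $n\in\mathbb N$ and $\varepsilon_n:=1/(82\sqrt n)$.*

*(i) There is a problem satisfying Assumption 1 for which $\operatorname{err}(\mathcal U^I_{opt})>\varepsilon_n$ whenever $|I|\le n^2$.*

*(ii) Let $N\in\mathbb N$. Consider any randomized method that knows $U_{ad}$ and the constants $L_i$, obtains complete descriptions of at most $n^2$ adaptively chosen cost functions, and returns at most $N$ admissible points. On some problem satisfying Assumption 1, its output has error greater than $\varepsilon_n$ with probability at least $\frac12$.*

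*Proof.* Divide a set of $2n^2$ indices into $n$ groups of size $2n$. Let $\mathcal B$ be the family of all $n$-element sets that lie within one group. A set $I$ with $|I|\le n^2$ has at most $n$ elements in some group, so it is disjoint from some $B\in\mathcal B$.

Put $d:=24n$. Since $|\mathcal B|\le n4^n\le e^{d/8}$, we can choose distinct vectors $a_B\in\mathcal A_d$ for $B\in\mathcal B$. Let $N'\in\mathbb N$ and $\pi:\mathcal B\to\{1,\dots,N'\}$, and define

$$U_{ad}:=\big\{(x,\omega)\in\mathbb R^d\times\mathbb R^{\mathcal B\times\{1,\dots,N'\}}\ \big|\ \|x\|_2\le1,\ \|\omega\|_2\le1\big\}.$$

The cost functions are the $2d$ functions $\pm\sqrt n\,x_j$ and, for each of the $2n^2$ indices $i$, the function

$$h_i(x,\omega):=\max_{B\in\mathcal B:\ i\in B}\Big(\langle a_B,x\rangle-\frac12-\omega_{B,\pi(B)}\Big)_+.\tag{5}$$

Each $h_i$ is convex and $\sqrt2$-Lipschitz. Thus Assumption 1 holds with $R^2=2$ and $\Lambda^2=52n^2$.

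Let $u_B:=(a_B,e_{B,\pi(B)})$, where the second component is a coordinate vector. Then $h_i(u_B)=0$ for all $i$. We claim that every admissible $v=(x,\omega)$ satisfies

$$\omega_{B,\pi(B)}\le\tfrac18\quad\Longrightarrow\quad\rho(v,u_B)>\varepsilon_n.\tag{6}$$

If $\|x-a_B\|_2\ge\frac14$, the linear cost functions contribute $n\|x-a_B\|_2^2\ge n/16$ to $\|(J(v)-J(u_B))_+\|_2^2$. Otherwise $\langle a_B,x\rangle>\frac34$. Then $h_i(v)>\frac18$ for all $i\in B$, and these functions contribute at least $n/64$. In both cases $\rho(v,u_B)^2\ge1/(6656n)>\varepsilon_n^2$, which proves (6).

(i) Take $N'=1$ and choose $B$ disjoint from $I$. Within the subproblem, only $J_0$ depends on $\omega_{B,1}$. If this coordinate is nonzero, setting it to zero preserves admissibility and strictly decreases $J_0$. Hence it vanishes on $\mathcal U^I_{opt}$, and (6) applies.

(ii) Take $N'=128N$ and let the values $\pi(B)$ be independent and uniformly distributed. Condition on the internal randomness of the method, on the set $I$ of inspected cost functions, and on all $\pi(B)$ with $B\cap I\ne\emptyset$. This determines the output, while $\pi(B)$ is still uniform for a fixed $B$ disjoint from $I$.

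Each output point has fewer than 64 coordinates of $\omega$ that exceed $\frac18$. So with probability at least $1-64N/N'=\frac12$, all output points satisfy the hypothesis of (6). By averaging, there is a fixed $\pi$ on which the method fails with probability at least $\frac12$. □

Since $n^2=(82\varepsilon_n)^{-4}$, the order in Corollary 4.6 is optimal. So are the number of levels and the number of points.

**5.3 Theorem.** *Let $n\in\mathbb N$. For each of the following statements there is a problem with linear cost functions that satisfies Assumption 1 and for which the statement holds.*

*(i) The union of all sets $\mathcal U^I_{opt}$ with $|I|\le n$ has error at least $1/(8\sqrt n)$.*

*(ii) Every set with error at most $1/\sqrt{8n}$ has at least $2^n$ elements.*

*Proof.* (i) Let $U_{ad}$ be the unit ball of a space with orthonormal basis $e_0,\dots,e_{2n}$. Put $\kappa:=1/(2\sqrt n)$ and $J_i(u):=-\langle\kappa e_0+e_i,u\rangle$ for $i=1,\dots,2n$. Then $R=1$ and $\Lambda^2\le4n$.

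A point $v\in\mathcal U^I_{opt}$ lies in the span of the vectors $\kappa e_0+e_i$, $i\in I$, since otherwise its projection onto this span would dominate it. Its coordinates therefore satisfy $v_i=0$ for $i\notin I\cup\{0\}$, and
$$v_0=\kappa\sum_{i\in I}v_i\le\kappa\sqrt n=\tfrac12.$$
Thus $J_i(v)-J_i(e_0)\ge\kappa/2$ for at least $n$ indices, and $\rho(v,e_0)\ge\kappa/4$.

(ii) Let $U_{ad}$ be the unit ball of $\mathbb R^n$ and $J(u):=(u,-u)$. Then $\rho(v,u)=\|v-u\|_2/\sqrt{2n}$. The balls of radius $\frac12$ around a finite set with the stated error cover $U_{ad}$. Comparing volumes gives the claim. □

The bound of Theorem 4.7 is also of optimal order, including its logarithm.

**5.4 Theorem.** *Let $Q\ge16$ and $d\ge8$ be integers, $\theta:=1/(16Q)$ and $\varepsilon:=1/(8\sqrt{2d})$. There is a problem satisfying Assumption 1 with the following property. Whenever $|I|\le Q\lfloor\frac d{16}\log_2Q\rfloor$, there is $u\in U_{ad}$ for which no $v\in\mathcal U^I_{opt}$ satisfies (4).*

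The proof is given in the appendix. We close this section with two examples concerning the hypotheses.

**5.5 Remark.** (i) *The function $J_0$ cannot be omitted.* Let $k$ be even and let $\mathcal B$ consist of all subsets of $\{1,\dots,k\}$ of size $k/2$. Let $U_{ad}$ be the unit ball of $\mathbb R^{\mathcal B}$, and let $c$ be the unit vector with equal positive entries. Put

$$\nu_i(u):=\Big(\sum_{B\ni i}u_B^2\Big)^{1/2},\qquad J_i(u):=\nu_i(u)-\tfrac15\langle c,u\rangle,\qquad L_i=\tfrac65.$$

If $1\le|I|\le k/2$, some $B$ is disjoint from $I$, and increasing $u_B$ decreases every $J_i$ with $i\in I$. So each Pareto optimal point $v$ of $(J_i)_{i\in I}$ has norm one. Then $\sum_i\nu_i(v)^2=k/2$, and
$$\rho(v,0)\ge\tfrac56\big(2^{-1/2}-\tfrac15\big)>\tfrac25.$$
Without $J_0$, half of all cost functions may therefore be insufficient.

(ii) *Convexity cannot be omitted.* Let $U_{ad}$ be the unit ball of $\mathbb R^{\mathcal A_d}$. For $j\le d$ and $\sigma=\pm1$ consider the 1-Lipschitz function

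$$J_{j,\sigma}(u):=-\max\{(u_a-\tfrac34)_+\mid a\in\mathcal A_d,\ \operatorname{sign}a_j=\sigma\},$$

where $\max\emptyset:=0$. An admissible $v$ has at most one coordinate above $\frac34$. If $v_a\le\frac34$, then at least $d/4$ cost functions vanish at $v$ and equal $-\frac14$ at $e_a$. Hence $\rho(v,e_a)^2\ge1/128$. An error of at most $1/12$ thus requires $e^{d/8}=e^{k/16}$ points, so the conclusions of Theorems 3.2 and 4.5 fail.

## 6. Equidistant Covering of the Pareto Front

An equidistant approximation requires points that are close to the objective vectors they represent. This is more than approximate dominance. We obtain it on the part of the front where the trade-offs are bounded.

**6.1 Definition.** For $M\ge1$, let $\mathcal J_M$ be the set of all $J(u)$ such that $u$ minimizes $\sum_i\alpha_iJ_i$ over $U_{ad}$ for some weights with $L_i\le\alpha_i\le ML_i$.

The set $\mathcal J_M$ is part of the Pareto front. For equal Lipschitz constants, the condition says that the ratio of any two weights is at most $M$.

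**6.2 Theorem.** *Let Assumption 1 be satisfied, $M\ge1$ and $\varepsilon\in(0,1]$. There is a subset $Y$ of the Pareto front with $|Y|\le\exp(27M^2\varepsilon^{-4})$ such that*

*(i) distinct points of $Y$ have Euclidean distance greater than $\varepsilon\Lambda R$;*

*(ii) every point of $\mathcal J_M$ has Euclidean distance at most $2\varepsilon\Lambda R$ from $Y$.*

*Proof.* Let $S$ be given by Theorem 3.2 for the accuracy $\eta:=\varepsilon^2/(3M)$. Let $u$ and $\alpha$ be as in Definition 6.1. Choose $v\in S$ with $\rho(v,u)\le\eta$, and put $c_i:=f_i(v)-f_i(u)$.

The optimality of $u$ gives $\sum_i\alpha_iL_ic_i\ge0$, and $\alpha_iL_i/\Lambda^2\in[w_i,Mw_i]$. Therefore

$$\sum_iw_i(-c_i)_+\le M\sum_iw_i(c_i)_+\le M\eta.$$

Since $|c_i|\le2$, we obtain

$$\frac{\|J(v)-J(u)\|_2^2}{\Lambda^2R^2}=\sum_iw_ic_i^2\le\eta^2+2M\eta\le\varepsilon^2.$$

Now let $Y$ be a maximal subset of $J(S)$ with property (i). Every point of $J(S)$ is within $\varepsilon\Lambda R$ of $Y$, and (ii) follows. □

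The change of exponent from two to four is unavoidable, and so is a restriction on the trade-offs.

**6.3 Theorem.** *For all $d,n\in\mathbb N$ there is a problem with $k=2d(n+1)$ cost functions that satisfies Assumption 1 and has the following property. For $M=1+\sqrt d/n$, the set $\mathcal J_M$ contains at least $e^{d/8}$ points with mutual distances at least $\Lambda R/(4\sqrt{n+1})$.*

*Proof.* Let $U_{ad}$ be the unit ball of $\mathbb R^d$. For every $j\le d$ and $\sigma=\pm1$, take $n$ copies of $\sigma x_j$ and one copy of

$$h_{j,\sigma}(x):=\max\{(\langle a,x\rangle-\tfrac12)_+\mid a\in\mathcal A_d,\ \operatorname{sign}a_j=\sigma\}.$$

Here $L_i=R=1$ and $\Lambda^2=2d(n+1)$. For $a\in\mathcal A_d$, the value $h_{j,\sigma}(a)$ is $\frac12$ if $\sigma=\operatorname{sign}a_j$, and zero otherwise. Hence $\|J(a)-J(a')\|_2^2\ge d/8$ for distinct $a,a'\in\mathcal A_d$, which is the stated separation.

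Fix $a\in\mathcal A_d$. Give weight $M$ to all copies of $-\operatorname{sign}(a_j)x_j$, and weight one to all other cost functions. The weighted sum is at least

$$-d\langle a,x\rangle+d\big(\langle a,x\rangle-\tfrac12\big)_+\ge-d/2,$$

with equality at $x=a$. Thus $J(a)\in\mathcal J_M$. □

The choice $d=n^2$ shows that covering $\mathcal J_2$ can require $\exp(c\varepsilon^{-4})$ points for small $\varepsilon$, with an absolute constant $c>0$. The choice $n=1$ shows that covering the entire Pareto front at a fixed relative distance can require exponentially many points in $k$.

## 7. Conclusion and Outlook

For convex Lipschitz problems on bounded sets, the part of the hierarchy needed for a given relative Euclidean accuracy is independent of the number of cost functions and of the dimension. With a quadratic control cost in the subproblems, the worst-case orders are as follows.

| Quantity | Order | Results |
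|---|---|---|
| Cost functions in one subproblem of error $\varepsilon$ | $\varepsilon^{-4}$ | 4.6, 5.2 |
| Levels of the hierarchy | $\varepsilon^{-2}$ | 4.5, 5.3 |
| Logarithm of the number of points | $\varepsilon^{-2}$ | 3.2, 5.3 |
| Cost functions for accuracy $\varepsilon$ outside weight $\theta$ | $\varepsilon^{-2}\theta^{-1}\ln(2/\theta)$ | 4.7, 5.4 |
| Logarithm of the size of an equidistant covering of $\mathcal J_2$ | $\varepsilon^{-4}$ | 6.2, 6.3 |

The constants are large, so the reduction is informative only for problems with very many cost functions. We have not tested Algorithm 1 numerically. Three questions remain open.

- Algorithm 1 solves $\exp(O(\varepsilon^{-2}\ln(2/\varepsilon)))$ problems, although $\exp(O(\varepsilon^{-2}))$ of their solutions suffice. An adaptive choice of reference points might remove the logarithm.
- Smaller exponents may hold if all cost functions are strongly convex with a common modulus.
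- Remark 5.5 (ii) rules out a general nonconvex version of Theorems 3.2 and 4.5. It would be useful to identify nonconvex control problems for which bounds independent of $k$ remain true.

## Appendix A. Proofs of Theorems 4.7 and 5.4

**Proof of Theorem 4.7.** We use the convex hull form of Talagrand's majorizing measure theorem [Tal05, Section 2.1]:

*There is an absolute constant $C_0$ with the following property. Let $\mathcal T\ni0$ be a bounded subset of a finite-dimensional Euclidean space, and let $G$ be a standard Gaussian vector in that space. Then $\mathcal T$ is contained in the closed convex hull of vectors $\pm t_1,\pm t_2,\dots$ satisfying*

$$\|t_n\|\sqrt{\ln(n+1)}\le C_0\,\mathbb E\sup_{t\in\mathcal T}\langle t,G\rangle.$$

*Step 1: a one-sided covering.* Put $p:=3\ln(2/\theta)\ge2$ and $\eta:=1/(eq)$. For $v\in U_{ad}$ define

$$|x|_v:=\Big(\sum_iw_i|\langle g_i(v),x\rangle|^p\Big)^{1/p}.$$

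By Hölder duality, this is the support function of a bounded symmetric set $\mathcal T_v\ni0$ in the span of the $g_i(v)$. The $L^p$-norm of a standard normal variable is at most $\sqrt p$, so Jensen's inequality gives $\mathbb E|G|_v\le\sqrt p$. Let $t_n(v)$ be the vectors provided by Talagrand's theorem for $\mathcal T_v$.

If $|u-v|_v>\eta$, then $|\langle t_n(v),u-v\rangle|>\eta$ for some $n$. One of the two unit vectors $y=\pm t_n(v)/\|t_n(v)\|$ therefore satisfies

$$\langle y,u-v\rangle\ge\tau_n:=\frac{\eta\sqrt{\ln(n+1)}}{C_0\sqrt p}.$$

Build a tree as in the proof of Theorem 3.2. The children of $v$ are now the points $P_{ad}(v+\tau_ny)$, for all $n$ with $t_n(v)\ne0$ and both signs. Such a step increases the height by $\ln(n+1)$. Let $S$ consist of the points at height at most $T:=C_0^2p/\eta^2$.

By (1), a step decreases $\|u-v\|^2$ by at least $\tau_n^2=\ln(n+1)/T$. Hence the walk towards any $u\in U_{ad}$ stops at a point $\bar u\in S$ with $|u-\bar u|_{\bar u}\le\eta$. Lemma 2.4 (i) and Markov's inequality give

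$$\sum_{i:\ f_i(\bar u)>f_i(u)+1/q}w_i\le(q\eta)^p=e^{-p}\le\theta/2.\tag{7}$$

Since $2\sum_{n\ge1}(n+1)^{-3}<\frac12$, the sum of $\exp(-3\cdot\text{height})$ over the nodes of the $j$-th generation is at most $2^{-j}$. Summing over $j\ge0$ shows that $|S|\le2e^{3T}$.

*Step 2: sampling.* Fix $\bar u\in S$, apply Lemma 4.3, and put $X_t:=\mathbf 1\{\xi_t>1/q\}$. By (3), $\sum_tX_t\le4q^2$. Apply Lemma 4.4 with $a=\theta/2$. Outside an event of probability at most $\exp(4q^2-\theta m/4)$, there is $v\in V$ with

$$\sum_{i:\ f_i(v)>b_i+1/q}w_i\le\theta/2.\tag{8}$$

The probability that this fails for some $\bar u\in S$ is at most

$$2\exp\big(3e^2C_0^2pq^2+4q^2-\theta m/4\big).$$

As $q\le5/\varepsilon$, this is at most $\delta$ if $C$ is large enough. For every index outside the exceptional sets in (7) and (8),

$$f_i(v)\le b_i+\tfrac1q\le f_i(\bar u)+\tfrac2q\le f_i(u)+\tfrac3q\le f_i(u)+\varepsilon.$$

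This proves (4). □

**Proof of Theorem 5.4.** Put $n:=\lfloor\frac d{16}\log_2Q\rfloor$. Take $Q$ groups of $2n$ indices, and let $\mathcal B$ consist of all $n$-element sets within one group. Every $I$ with $|I|\le Qn$ is disjoint from some $B\in\mathcal B$, and $|\mathcal B|\le Q4^n\le Q^{d/4}$.

A word in $\{1,\dots,Q\}^d$ agrees in more than $d/2$ positions with at most $2^dQ^{d/2}$ words. A greedy choice thus gives at least $(Q/4)^{d/2}\ge Q^{d/4}$ words, any two of which agree in at most $d/2$ positions. Identify a word $(c_1,\dots,c_d)$ with the unit vector $d^{-1/2}\sum_je_{j,c_j}\in\mathbb R^{d\times Q}$, and assign distinct vectors $a_B$ of this kind to the sets $B\in\mathcal B$. Their pairwise inner products are at most $\frac12$.

Let
$$U_{ad}:=\{(x,\omega)\in\mathbb R^{d\times Q}\times\mathbb R^{\mathcal B}\mid x\ge0,\ \|x\|_2\le1,\ \|\omega\|_2\le1\},$$
so that $R=\sqrt2$. The cost functions are the $2nQ$ functions (5) with $N'=1$, and the $dQ$ functions $-\sqrt{4n/d}\;x_{j,c}$. Their weights $w_i$ are $1/(4nQ)$ and $1/(2dQ)$, respectively.

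Choose $B$ disjoint from $I$ and put $u:=(a_B,e_B)$. As in the proof of Theorem 5.2, all $h_i$ vanish at $u$, and every $v=(x,\omega)\in\mathcal U^I_{opt}$ has $\omega_B=0$.

Suppose that $x_{j,c}<\frac78d^{-1/2}$ for more than $d/8$ coordinates in the support of $a_B$. The corresponding linear cost functions satisfy $f_i(v)-f_i(u)>1/(8\sqrt{2d})=\varepsilon$, and their total weight exceeds $1/(16Q)=\theta$.

Otherwise $\langle a_B,x\rangle\ge(\frac78)^2>\frac34$, because $x\ge0$. Then $f_i(v)-f_i(u)=h_i(v)/2>\frac18>\varepsilon$ for all $i\in B$. These indices have total weight $1/(4Q)>\theta$. In both cases (4) fails. □
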